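# Sharp Limits of the $\ell_1$ Decoder for Secure Estimation of Systems with Real or Well-Damped Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a linear system with $n$ states and $p$ sensors can be estimated from $T$ corrupted measurement vectors by $\ell_1$ minimization. Chang, Hu and Tomlin [1] pair this decoder with a feedback design that makes the poles distinct and positive. Almost half of the measurements in a long window can then be corrupted without making the state ambiguous. We determine how much of this resilience the unweighted $\ell_1$ decoder can deliver. For every system with real poles, it corrects at most $O(p+p^3T/n^2)$ arbitrarily placed errors. If the poles lie in $[0,\rho]$, or in a fixed damping sector with modulus at most $\rho\le1$, the bound improves to $O\big(p+\min\{p^3T/n^2,\ p^2/(n(1-\rho))\}\big)$. For $p\le n$ and $pT\ge 3n$, we construct systems with distinct positive poles that attain this order. For attacks on only $q$ sensors, we prove similar limits for every feedback with poles in $[0,1]$, provided that $q$ sensors dominate the plant's response at some real frequency. With such feedback, a three-tap delay line needs a window of length $\Theta(n^2)$ to correct one error per step, and a sufficiently long chain of integrators cannot be protected against one attacked sensor by any window.

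**Index Terms:** Secure estimation, $\ell_1$ decoding, pole placement, zeros of polynomials.

## I. Introduction

A monitor that receives sensor data over a network must estimate the state of a plant even when an adversary has replaced some of the data. Fawzi, Tabuada and Diggavi [2] characterized when this is possible for a fixed set of attacked sensors, and showed that state feedback can increase the number of attacks tolerated. Chang, Hu and Tomlin [1] let the attacked set change with time; see also [3]. They treat the observability matrix as an error correcting code and decode it by the linear program of Candès and Tao [4].

The design in [1] places the closed-loop poles at distinct positive values. For this design, the decoder is credited with correcting $q=\lceil p/2-1\rceil$ errors per step, and even $qT$ errors distributed arbitrarily over the window [1, Sec. III-E]. The authors suggest moving poles toward the origin, and describe a trade-off between control and estimation without quantifying it. Their analysis proves that the sparsest explanation of the data is unique. It does not prove that the linear program finds that explanation.

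Later work gives recovery conditions for convex estimators of a given system [5]–[7]. These conditions do not say how good the best system with prescribed pole locations can be. For Gaussian coding matrices, $\ell_1$ decoding tolerates a constant fraction of errors [8], but an observability matrix is far more constrained.

The closest results known to us concern scalar functions. Borwein, Erdélyi and Kós [9] proved that a polynomial of degree $T$ with coefficients in the unit disk, and with first and last coefficients of modulus one, has $O(\sqrt T)$ real zeros. Related endpoint inequalities are known for exponential sums [10], and a quadratic sample requirement appears in robust polynomial regression with uniform samples [11]. We borrow from [9] the principle that bounded coefficients limit the number of real zeros. To apply it, we combine $p$ dual certificates of the decoder into one scalar polynomial, without losing any factor in $p$.

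### A. Contributions

1. We bound the number of arbitrarily placed errors that the $\ell_1$ decoder corrects, for all systems with real or well-damped poles (Theorem 1). With real poles the correctable fraction is $O(1/T+p^2/n^2)$, whereas the sparsest-solution decoder can approach $1/2$.
2. We show that the bound is sharp in $n$, $p$, $T$ and the spectral radius simultaneously, when $p\le n$ and $pT\ge3n$ (Theorem 2). This determines, up to constants, the trade-off between decay rate and $\ell_1$ resilience for positive poles.
3. For attacks on $q$ sensors, we give a condition on the open-loop plant under which every feedback with poles in $[0,1]$ obeys similar limits (Theorem 3). For single-input plants with a balanced response at $s=1$, a quadratic window suffices (Proposition 2).

### B. Organization of the Paper

Section II reviews the decoder and the classical inequalities that we use. Section III treats arbitrarily placed errors, and Section IV treats feedback design against attacks on $q$ sensors. Section V gives two examples. The Appendix proves the zero counting lemma.

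### C. Notation

- $g_E$ is the vector $g$ with its entries outside $E$ set to zero.
- For a matrix, $\|\cdot\|_1$ is the largest absolute column sum.
- $\chi_A(s)=\det(sI-A)$. Eigenvalues and zeros are counted with multiplicity.
- $c,c_0,c_1,c_2$ are positive absolute constants, and logarithms are natural.

## II. Overview

### A. Secure Estimation with Changing Attacked Sensors [1]

Consider
$$x^{(t+1)}=Ax^{(t)},\qquad y^{(t)}=Cx^{(t)}+e^{(t)},$$
with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$. Stacking the first $T$ measurements gives $Y=\Phi x^{(0)}+e$, where $\Phi=[C;CA;\dots;CA^{T-1}]$. The two decoders of [1] are equivalent to
$$\min_x\ \|Y-\Phi x\|_1. \tag{1}$$

Suppose that $A$ has distinct positive eigenvalues, and that $Cv$ has no zero entry for any eigenvector $v$. For $z\ne0$, each sensor's output is then a nontrivial sum of at most $n$ real exponentials, so it has at most $n-1$ zeros. Hence
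$$|\mathrm{supp}(\Phi z)|\ge p(T-n+1). \tag{2}$$
This is the kind of guarantee proved in [1, Thm. 1]. It allows the sparsest-solution decoder to correct any number of errors below $p(T-n+1)/2$. Our results do not dispute it.

### B. The $\ell_1$ Error Correction Problem

**Definition 1.** The decoder (1) *corrects* a set $E\subseteq\{0,\dots,T-1\}\times\{1,\dots,p\}$ if $x^{(0)}$ is its unique minimizer whenever $e$ is supported on $E$. It corrects

- *$S$ errors* if it corrects every $E$ with $|E|\le S$;
- *$q$ errors per step* if it corrects every $E$ with at most $q$ entries at each time;
- *$q$ fixed sensors* if it corrects $\{0,\dots,T-1\}\times K$ whenever $|K|\le q$.

**Definition 2.** A *certificate* is a row-vector polynomial $a(s)=\sum_{t<T}a_ts^t$ with $a_t\in[-1,1]^{1\times p}$ and $\sum_{t<T}a_tCA^t=0$.

The certificates form a compact convex set. The following lemma is the standard null space property and its dual form; see [4], [7].

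**Lemma 1.** *The decoder corrects $E$ if and only if*
$$\|(\Phi z)_E\|_1<\|(\Phi z)_{E^c}\|_1\quad\text{for all }z\ne0. \tag{3}$$
*In that case, any values in $[-1,1]$ prescribed for the coefficients $a_{t,j}$ with $(t,j)\in E$ extend to a certificate.*

*Proof.* If $e$ is supported on $E$, then $\|e-\Phi z\|_1\ge\|e\|_1-\|(\Phi z)_E\|_1+\|(\Phi z)_{E^c}\|_1$. So (3) is sufficient. If (3) fails at $z$, take $e=(\Phi z)_E$. Then $x^{(0)}+z$ fits the data at least as well as $x^{(0)}$.

Now let $b$ be the prescribed values. By (3), the functional $(\Phi z)_{E^c}\mapsto-\langle b,(\Phi z)_E\rangle$ is well defined and has norm at most one with respect to $\ell_1$. A Hahn–Banach extension supplies the remaining coefficients. ∎

### C. Classical Inequalities

Let $\psi$ be a real polynomial of degree at most $k$, and let $J$ be an interval. Markov's inequality [12] and its $L^1$ version [13] state that
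$$\max_J|\psi'|\le\frac{2k^2}{|J|}\max_J|\psi|,\qquad \int_J|\psi'|\le\frac{c_1k^2}{|J|}\int_J|\psi|. \tag{4}$$
Kashin's theorem [14] provides, for every $p$, a subspace $V\subseteq\mathbb R^p$ of dimension $\lceil p/2\rceil$ such that
$$\|g\|_1\ge c_0\sqrt p\,\|g\|_2\quad\text{for all }g\in V. \tag{5}$$

## III. Secure Estimation with Arbitrarily Placed Errors

### A. Problem Formulation

We ask how many errors (1) can correct when the designer may choose both $A$ and $C$, subject only to the location of the poles. An upper bound of this kind applies to every plant, feedback gain and scaling of the sensors.

For $0<\zeta\le1$, define the *damping sector*
$$\Lambda_\zeta=\{\lambda\in\mathbb C:\ 1-|\lambda|\ge\zeta\,|1-\lambda|\}.$$
Then $\Lambda_1=[0,1]$. Near $\lambda=1$, the set $\Lambda_\zeta$ approximates the region of poles with damping ratio at least $\zeta$.

### B. Reformulation into a Zero Counting Problem

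We first show that a determinant of certificates vanishes at every pole.

**Lemma 2.** *If the rows of $P(s)$ are certificates, then $P(s)C=Q(s)(sI-A)$ for a polynomial matrix $Q$. If moreover $P$ is $p\times p$ and $\Phi$ is injective, then $\chi_A$ divides $\det P$.*

*Proof.* We have $P(s)C=\sum_tP_tC(s^tI-A^t)$, and $sI-A$ is a right factor of each $s^tI-A^t$. This proves the first claim.

A left inverse of $\Phi$ gives matrices $X_t$ with $\sum_tX_tCA^t=I$. Put $X(s)=\sum_tX_ts^t$. The same argument gives $XC+Z(sI-A)=I$ for a polynomial matrix $Z$. Therefore
$$\begin{bmatrix}Z&X\\-Q&P\end{bmatrix}\begin{bmatrix}sI-A&0\\C&I\end{bmatrix}=\begin{bmatrix}I&X\\0&P\end{bmatrix}.$$
Taking determinants proves the second claim. ∎

The next lemma selects the rows so that the growth of the determinant has no extra dependence on the dimension.

**Lemma 3.** *Let $\mathcal F$ be a compact convex set of row-vector polynomials of degree less than $T$, with coefficients in $[-1,1]^{1\times d}$. Let $s_0\in\mathbb R$ and $\mu>0$. Suppose that for every $w\in\mathbb R^d$, some $b\in\mathcal F$ satisfies $b(s_0)w\ge\mu\|w\|_1$. Then there is a $d\times d$ matrix $P(s)$ with rows in $\mathcal F$ such that $\det P(s_0)\ne0$ and*
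$$\left|\frac{\det P(s)}{\det P(s_0)}\right|\le\Big(\frac1\mu\sum_{t<T}|s|^t\Big)^d\quad\text{for all }s\in\mathbb C.$$

*Proof.* By the separation theorem, $\{b(s_0):b\in\mathcal F\}$ contains $[-\mu,\mu]^d$. Let $\Theta$ have the largest determinant among $d\times d$ matrices with entries in $[-1,1]$. Choose the rows of $P$ so that $P(s_0)=\mu\Theta$.

Expand $\det P(s)$ multilinearly in its rows. Each term is $s^{t_1+\dots+t_d}$ times the determinant of a matrix with entries in $[-1,1]$. Hence $|\det P(s)|\le(\det\Theta)\big(\sum_{t<T}|s|^t\big)^d$, while $\det P(s_0)=\mu^d\det\Theta$. ∎

Finally, we bound the number of zeros of such a polynomial. The proof is in the Appendix.

**Lemma 4.** *Let $0<\ell\le3/4$, $0<\zeta\le1$ and $M\ge1$, and use the coordinate $\omega$ defined by $s=1-\ell+\ell\omega$. Let $f$ be a polynomial with*
$$|f(s)|\le\Big(M\ell\sum_{t<T}|s|^t\Big)^d\quad\text{for all }s\in\mathbb C,$$
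*and with $|f(s_0)|\ge1$ at a point whose coordinate is $\omega_0\in(-1,1)$. Let $s_1,\dots,s_n$ be zeros of $f$ whose coordinates satisfy*
$$1-|\omega_i|^2\ge\zeta\,|1-\omega_i|. \tag{6}$$
*Put $\delta=\frac{1-|\omega_0|}{1+|\omega_0|}$ and $H=\frac{\log(8M)}{\zeta\delta^2}$. Then*
$$\sum_{i=1}^n|1-s_i|\le2dH\ell,\qquad n\le d\max\big\{2\pi H,\ 9\sqrt{H\ell T}\big\}.$$

### C. Number of Correctable Errors

Throughout, a term with $1-\rho$ in the denominator is read as $+\infty$ when $\rho=1$.

**Theorem 1.** *Suppose that the decoder (1) corrects $S$ errors.*

*(i) If all eigenvalues of $A$ lie in $\Lambda_\zeta$ and have modulus at most $\rho\le1$, then*
$$S<\frac{p}{\zeta^3}\left(2+\min\left\{\frac{324\,p^2T}{n^2},\ \frac{8p}{n(1-\rho)}\right\}\right).$$

*(ii) If all eigenvalues of $A$ are real, with any signs and magnitudes, then*
$$S<p\left(2+\frac{5184\,p^2T}{n^2}\right).$$

*Proof.* (i) Let $L_0=\lfloor S/p\rfloor$ and $L=\lfloor\zeta^2L_0\rfloor$. Since $S<p\zeta^{-2}(L+2)$, it suffices to show that $\zeta L$ is at most the displayed minimum. We may assume $L\ge1$.

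The decoder corrects the set of all entries in the first $L_0$ steps. In particular, $\Phi$ is injective and $T>L_0\ge L/\zeta^2$. Set $s_0=4^{-1/L}$ and $\ell=1-s_0$. Then $\ell\le3/4$, and concavity of $x\mapsto1-4^{-x}$ gives
$$\frac3{4L}\le\ell\le\frac{\log4}{L}.$$

*Step 1: the poles satisfy (6).* Let $Av=\lambda v$ with $v\ne0$. Apply (3) to $z=\mathrm{Re}(e^{i\theta}v)$ and average over $\theta$. The average of $\|CA^tz\|_1$ is $|\lambda|^t$ times a number independent of $t$. Hence
$$\sum_{t<L_0}|\lambda|^t<\sum_{L_0\le t<T}|\lambda|^t,$$
which implies $|\lambda|^{L_0}>1/2$. It follows that
$$|1-\lambda|\le\frac{1-|\lambda|}{\zeta}\le\frac{\log2}{\zeta L_0}\le\frac{\zeta\log 2}{L}\le\zeta\ell.$$
The coordinate $\omega=1-(1-\lambda)/\ell$ thus has $|1-\omega|\le\zeta$. Also $\mathrm{Re}(1-\lambda)\ge1-|\lambda|\ge\zeta|1-\lambda|$. Therefore
$$1-|\omega|^2=2\,\mathrm{Re}(1-\omega)-|1-\omega|^2\ge\zeta|1-\omega|.$$

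*Step 2: a polynomial vanishing at the poles.* Given $w\in\mathbb R^p$, Lemma 1 provides a certificate with $a_t=\mathrm{sign}(w)^\top$ for $t<L$. Since $s_0^L=1/4$,
$$a(s_0)w\ge\|w\|_1\Big(\sum_{t<L}s_0^t-\sum_{t\ge L}s_0^t\Big)=\frac{\|w\|_1}{2\ell}.$$
Apply Lemma 3 to the set of certificates, with $d=p$ and $\mu=1/(2\ell)$. By Lemma 2, the polynomial $f=\det P/\det P(s_0)$ is divisible by $\chi_A$. It satisfies the hypotheses of Lemma 4 with $M=2$ and $\omega_0=0$, so $H=(\log16)/\zeta$.

*Step 3: counting.* The first bound of Lemma 4 gives
$$n(1-\rho)\le\sum_i|1-\lambda_i|\le 2pH\ell\le\frac{8p}{\zeta L}.$$
The second bound, together with $T\ge L/\zeta^2$, gives
$$n\le18p\max\left\{\frac1\zeta,\ \sqrt{\frac{T}{\zeta L}}\right\}=18p\sqrt{\frac T{\zeta L}}.$$
These are the required bounds on $\zeta L$.

(ii) At least $n/4$ eigenvalues lie in one of $[0,1]$, $[-1,0]$, $[1,\infty)$ and $(-\infty,-1]$. Restrict $(A,C)$ to the corresponding invariant subspace, which preserves (3).

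Replacing $A$ by $-A$ changes only the signs of the outputs. Replacing an invertible $A$ by $A^{-1}$ reverses the output sequences in time. Both operations preserve the correction of $S$ errors. We may therefore assume that the restricted spectrum lies in $[0,1]$, and apply (i) with $\zeta=\rho=1$ and dimension at least $n/4$. ∎

The next theorem attains this order within the class of systems used in [1].

**Theorem 2.** *Let $p\le n$, $pT\ge3n$ and $0<\rho\le1$. There is a pair $(A,C)$ for which the decoder corrects*
$$\left\lfloor c\,p\left(1+\min\left\{\frac{p^2T}{n^2},\ \frac{p}{n(1-\rho)}\right\}\right)\right\rfloor$$
*errors. The matrix $A$ has distinct eigenvalues in $(0,\rho)$, the matrix $C$ has full row rank, and $Cv$ has no zero entry for any eigenvector $v$.*

*Proof.* Let $d=\lceil p/2\rceil$ and $k=\lceil n/d\rceil$, so that $k\le3n/p\le T$. Start with $A$ equal to a direct sum of $d$ upper triangular Jordan blocks with eigenvalue $\rho$. Choose their sizes between $1$ and $k$, with sum $n$. Let $C$ map the first coordinates of the blocks to a basis of the space $V$ in (5), and all other coordinates to zero.

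For $z\ne0$, the output is $g_t=CA^tz=\rho^t\xi(t)$, where $\xi$ is a nonzero $V$-valued polynomial of degree less than $k$. In particular, $\Phi z\ne0$.

*Step 1: the output is spread over time.* Put $\beta=\log(1/\rho)$ and $W=\min\{T-1,\ k/\beta\}$. We claim that
$$\sum_{t<T}\|g_t\|_2\ge\kappa\max_{t<T}\|g_t\|_2,\qquad \kappa=\max\left\{1,\ \frac14\left\lfloor\frac W{36k^2}\right\rfloor\right\}. \tag{7}$$
We may assume $W>0$. Let the maximum be attained at $t_0$, and define $\phi(t)=\rho^t\langle\xi(t),g_{t_0}\rangle/\|g_{t_0}\|_2$ for real $t$. Choose an interval $J=[b-W,b]\subseteq[0,T-1]$ containing $t_0$.

On $J$ we have $\rho^t=\rho^be^x$ with $x=\beta(b-t)\in[0,k]$. For such $x$,
$$\sum_{i\ge2k}\frac{x^i}{i!}\le\frac{x}{2k}e^x\le\frac{e^x}2.$$
Replacing $e^x$ by its first $2k$ Taylor terms therefore gives a polynomial $\psi$ of degree less than $3k$, with $|\phi|/2\le|\psi|\le|\phi|$ on $J$.

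By (4), $|\psi|\ge\frac12\max_J|\psi|$ on a subinterval of $J$ of length $W/(36k^2)$. At each integer $t$ in that subinterval, $\|g_t\|_2\ge|\phi(t)|\ge\|g_{t_0}\|_2/4$. This proves (7).

*Step 2: the null space property.* Let $E$ have $S_t$ entries at time $t$, and $S$ entries in total. The Cauchy–Schwarz inequality, (7) and (5) give
$$\|(\Phi z)_E\|_1\le\sum_t\sqrt{S_t}\,\|g_t\|_2\le\Big(\sum_tS_t\|g_t\|_2\Big)^{1/2}\Big(\sum_t\|g_t\|_2\Big)^{1/2}\le\sqrt{\frac{S}{c_0^2p\kappa}}\ \|\Phi z\|_1.$$
Thus (3) holds whenever $S<c_0^2p\kappa/4$.

The number $\kappa$ is at least an absolute constant times $1+W/k^2$. Since $1/\beta\ge1/(1-\rho)-1$, we have
$$1+\frac W{k^2}\ge\min\left\{\frac T{k^2},\ \frac1{k(1-\rho)}\right\}.$$
With $k\le3n/p$, this gives the stated number of errors.

*Step 3: perturbation.* Condition (3) is a strict inequality on the unit sphere, and there are finitely many sets $E$. It therefore survives small changes of $A$ and $C$. Lower the diagonal entries of $A$ slightly to distinct values in $(0,\rho)$. Then perturb $C$ so that it has full row rank and no entry of any $Cv$ vanishes. ∎

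### D. Discussion on the Pole Locations

For positive poles, Theorems 1 and 2 say that lengthening the window stops improving the order of the best guarantee at $T\approx n/(p(1-\rho))$. They also say that the correctable fraction can stay bounded away from zero in long windows only if $p$ is at least of order $n$.

Some hypothesis on the poles is needed for the second conclusion. Let $n$ be even, and let $A$ consist of plane rotations whose angles, together with $\pi$, are rationally independent. Let every sensor read the sum of the first coordinates of the blocks. By equidistribution, for large $T$ and all $z$, the mean fourth power of the entries of $\Phi z$ is at most four times the square of their mean square. Hölder's inequality then gives $\|\Phi z\|_1\ge\frac12\sqrt{pT}\,\|\Phi z\|_2$, so (3) holds whenever $|E|<pT/16$.

Lightly damped modes can therefore escape the bound. They cannot, however, remove the conflict with fast decay.

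**Proposition 1.** *Let $n\ge3p$, and let $A$ have arbitrary complex eigenvalues and spectral radius $\rho<1$. If the decoder corrects $p$ errors for some $T$, then $1-\rho\le2(p/n)\log(n/p)$.*

*Proof.* The decoder corrects the whole first step, so Lemma 3 applies to the certificates with $s_0=0$ and $\mu=1$. By Lemma 2, we obtain a multiple $f$ of $\chi_A$ with $f(0)=1$ and $|f(s)|\le(1-|s|)^{-p}$ in the unit disk. In particular, $\rho>0$.

Put $x=1-\sqrt\rho$. Jensen's formula on $|s|=\sqrt\rho$ gives
$$nx\le n\log(1/\sqrt\rho)\le p\log(1/x).$$
Since $n/p>e$, this forces $x\le(p/n)\log(n/p)$. Finally, $1-\rho\le2x$. ∎

## IV. Limits of Decoder Design by Feedback

The attack in Theorem 1 uses all sensors for a short time. When only $q$ sensors may be attacked at each step, no bound of the same generality is possible. Indeed, if $(A,C)$ is observable, the rows of $C$ are identical and $T\ge n$, then (3) holds for every $q<p/2$. It continues to hold for nearly identical rows. We therefore need a hypothesis on the plant.

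### A. A Necessary Condition

Let $(A_0,B)$ be controllable with $m$ inputs, and let $A=A_0+BG$. A right coprime fraction of $(sI-A_0)^{-1}B$ gives polynomial matrices $R(s)$ and $D(s)$, of sizes $n\times m$ and $m\times m$, with $(sI-A_0)R=BD$ and $\det D$ a nonzero constant multiple of $\chi_{A_0}$ [15]. For every $G$,
$$(sI-A)R=B(D-GR),\qquad \det(D-GR)=\text{const}\cdot\chi_A. \tag{8}$$
The second identity follows from $\det(I-G(sI-A_0)^{-1}B)=\chi_A/\chi_{A_0}$.

The numerator $N(s)=CR(s)=\sum_{k=0}^\nu N_ks^k$ does not depend on $G$. Define $\|N\|=\sum_k\|N_k\|_1$. For $g\in\mathbb R^p$, define
$$\Delta_q(g)=\max_{|K|\le q}\big(\|g_K\|_1-\|g_{K^c}\|_1\big).$$
This is positive exactly when some $q$ sensors carry more than half of $\|g\|_1$.

**Theorem 3.** *Suppose that, for some $s_0\in[0,1)$ and $\mu>0$,*
$$\Delta_q(N(s_0)w)\ge\mu\|w\|_1\quad\text{for all }w\in\mathbb R^m.$$
*Put $\Gamma=(1-s_0)^{-2}\log(11\|N\|/\mu)$. Let $G$ be any gain whose closed-loop poles $\lambda_1,\dots,\lambda_n$ lie in $[0,1]$. If the decoder corrects $q$ fixed sensors, and in particular if it corrects $q$ errors per step, then*
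$$\sum_{i=1}^n(1-\lambda_i)\le9m\Gamma,\qquad n\le m\max\big\{38\,\Gamma,\ 20\sqrt{\Gamma(T+\nu)}\big\}.$$

*Proof.* Let $\mathcal F$ consist of the polynomials $a(s)N(s)/\|N\|$, where $a$ is a certificate. They have degree less than $T+\nu$, and their coefficients lie in $[-1,1]^{1\times m}$.

Given $w$, let $K$ attain $\Delta_q(N(s_0)w)$. By Lemma 1, some certificate has $a_{t,j}=\mathrm{sign}\big((N(s_0)w)_j\big)$ for all $t$ and all $j\in K$. Then $a_tN(s_0)w\ge\mu\|w\|_1$ for every $t$. Since $s_0\ge0$, also $a(s_0)N(s_0)w\ge\mu\|w\|_1$.

Lemma 3 now gives an $m\times p$ matrix $P$ of certificates such that $f=\det(PN)/\det\big(P(s_0)N(s_0)\big)$ satisfies
$$|f(s)|\le\Big(\frac{\|N\|}{\mu}\sum_{t<T+\nu}|s|^t\Big)^m.$$
By Lemma 2 and (8), $PN=Q(sI-A)R=QB(D-GR)$. Hence $\chi_A$ divides $f$.

Apply Lemma 4 with $d=m$, $\ell=3/4$, window $T+\nu$ and $M=4\|N\|/(3\mu)$. Here $M\ge1$ because $\mu\le\|N\|$. The poles have coordinates in $[-1/3,1]$, so (6) holds with $\zeta=2/3$. From $\omega_0=(4s_0-1)/3$ we get $\delta\ge(1-s_0)/2$. Thus $H\le6\Gamma$, and both conclusions follow. ∎

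### B. A Sufficient Condition

For single-input plants with a fixed numerator, the quadratic dependence on $n$ is the right one whenever the response at $s=1$ is balanced.

**Proposition 2.** *Let $m=1$ and $\Delta_q(N(1))=-\mu_1<0$. If*
$$T\ge c_2(\nu+1)\,n^2\,\|N\|/\mu_1,$$
*then the decoder corrects $q$ errors per step for some gain with distinct poles in $(0,1)$.*

*Proof.* First place all poles at $1$. For $m=1$, the polynomial $R$ has degree less than $n$, and its coefficient vectors form a basis of $\mathbb R^n$. By (8), the nonzero trajectories therefore have outputs $g_t=\sum_kN_k\xi(t+k)$, where $\xi$ is a nonzero real polynomial of degree less than $n$.

On $J=[0,T+\nu]$, put $I_0=\int_J|\xi|$ and $I_1=\int_J|\xi'|$, and let $\Sigma=\sum_{t<T}|\xi(t)|$. By (4), $I_1\le c_1n^2I_0/T$. We also have
$$I_0\le\Sigma+I_1+\nu\max_J|\xi|,\qquad \max_J|\xi|\le I_0/T+I_1.$$
Since $\mu_1\le\|N\|$, a sufficiently large $c_2$ ensures $\Sigma\ge I_0/2$.

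Next, $\|g_t-N(1)\xi(t)\|_1\le\|N\|\int_t^{t+\nu}|\xi'|$, and $\Delta_q$ is $1$-Lipschitz in the $\ell_1$ norm. For large $c_2$, it follows that
$$\sum_{t<T}\Delta_q(g_t)\le-\mu_1\Sigma+\nu\|N\|I_1\le I_0\Big(-\frac{\mu_1}2+\frac{c_1\nu\|N\|n^2}{T}\Big)<0.$$
This is (3) for every set with at most $q$ entries per step. The condition is open, and the gain depends continuously on the poles. We may thus move the poles to distinct values slightly below $1$. ∎

## V. Examples

### A. A Delay Line

Let $x_i^{(t+1)}=x_{i+1}^{(t)}$ for $i<n$, let $x_n^{(t+1)}=u^{(t)}$, and measure the first three states. Then $N(s)=(1,s,s^2)^\top$ and $\|N\|=3$. Moreover, $\Delta_1(N(0))=1$ and $\Delta_1(N(1))=-1$.

Theorem 3 applies with $\Gamma=\log33$. For $n>133$, correcting one error per step with poles in $[0,1]$ requires $T+2\ge n^2/1400$. By Proposition 2, a window of length $O(n^2)$ suffices. The shortest window over all such gains is therefore $\Theta(n^2)$.

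In contrast, (2) shows that the sparsest-solution decoder succeeds with $T=3n-2$ for every choice of distinct positive poles.

### B. A Chain of Integrators

Let $0<h\le1/3$ and $3\le p\le n$. Consider
$$x_i^{(t+1)}=x_i^{(t)}+h\,x_{i+1}^{(t)}\quad(i<n),\qquad x_n^{(t+1)}=x_n^{(t)}+h\,u^{(t)},$$
with the first $p$ states measured.

**Proposition 3.** *If $n\ge36p/h$, there is no gain with poles in $[0,1]$ and no window length for which the decoder (1) corrects one fixed sensor.*

*Proof.* Put $r=(s-1)/h$. We may take $R=(1,r,\dots,r^{n-1})^\top$, so that $N=(1,r,\dots,r^{p-1})^\top$. Summing geometric series gives
$$\|N\|\le\tfrac65(2/h)^{p-1},\qquad\Delta_1(N(0))\ge\tfrac12h^{1-p}.$$
Theorem 3 thus applies with $s_0=0$ and $\Gamma\le\log(13.2\cdot2^p)\le2p$. A successful decoder would force $\sum_i(1-\lambda_i)\le18p$.

Some pole $\lambda$ would then satisfy $1-\lambda\le18p/n\le h/2$. By (8), its eigenvector is $R(\lambda)$. Since $|r|\le1/2$ there, the first sensor carries more than half of $\|N(\lambda)\|_1$. Condition (3) therefore fails for an attack on that sensor, a contradiction. ∎

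For this plant, every choice of distinct poles in $(0,1)$, with a long enough window, meets all the design conditions of [1, Sec. IV-A] with $q=\lceil p/2-1\rceil$. Those conditions therefore do not guarantee that the $\ell_1$ decoder corrects even one attacked sensor.

## VI. Conclusion

For systems with poles in $[0,\rho]$, and for $p\le n$ and $pT\ge3n$, we have determined up to an absolute constant the largest number of arbitrarily placed errors that the $\ell_1$ decoder can correct. With real poles and $n$ much larger than $p$, this number is far below what the minimum distance of the code allows. For plants satisfying the hypothesis of Theorem 3, a similar obstruction holds against attacks on $q$ fixed sensors.

Our constants are too large to constrain the small simulated systems of [1]. The results also concern the unweighted program (1), and do not rule out better performance from general time-dependent weights or from other decoders.

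## Appendix

### Proof of Lemma 4

Write $F(\omega)=\frac1d\log|f(1-\ell+\ell\omega)|$. We use the Poisson–Jensen formula in the disk $|\omega|<1$ to control the zeros far from $1$. A second application of Jensen's formula controls the zeros near $1$.

*Step 1: a boundary majorant.* For $\omega=e^{i\theta}\ne1$,
$$1-|s|^2=4\ell(1-\ell)\sin^2(\theta/2)\ge\ell\sin^2(\theta/2).$$
Hence $\ell\sum_{t<T}|s|^t\le\ell/(1-|s|)\le2/\sin^2(\theta/2)$, and
$$F(e^{i\theta})\le\varphi(\theta):=\log\frac{2M}{\sin^2(\theta/2)}.$$
The function $\varphi$ is nonnegative, and its mean over $[-\pi,\pi]$ is $\log(8M)$.

*Step 2: the Poisson–Jensen formula.* The Poisson kernel $\mathcal P$ at $\omega_0$ takes values in $[\delta,1/\delta]$. For $|\omega|<1$, the inequality $\log(1/x)\ge(1-x^2)/2$ gives
$$\log\left|\frac{1-\omega_0\omega}{\omega-\omega_0}\right|\ge\frac{(1-\omega_0^2)(1-|\omega|^2)}{2|1-\omega_0\omega|^2}\ge\frac\delta2\,(1-|\omega|^2).$$
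By (6), each $\omega_i$ either lies in the open disk or equals $1$. Since $F(\omega_0)\ge0$, the Poisson–Jensen formula yields
$$\frac{\delta\zeta}{2d}\sum_i|1-\omega_i|\le\frac1{2\pi}\int_{-\pi}^{\pi}F\,\mathcal P\,d\theta\le\frac{\log(8M)}\delta-\frac\delta{2\pi}\int_{-\pi}^\pi(\varphi-F)\,d\theta.$$
Divide by $\delta\zeta$, and use $\zeta\le1$ and $\varphi-F\ge0$. This gives
$$\frac1{2d}\sum_i|1-\omega_i|+\frac1{2\pi}\int_{-\pi}^\pi(\varphi-F)\,d\theta\le H. \tag{9}$$
Since $1-s_i=\ell(1-\omega_i)$, the first conclusion follows.

*Step 3: zeros near $1$.* Fix $0<\gamma\le1$, and let $n'$ be the number of indices with $|1-\omega_i|\le\gamma$. If $0<|\theta|\le\gamma$, these zeros lie within distance $2\gamma$ of $e^{i\theta}$.

On the circle $|\omega-e^{i\theta}|=6\gamma$ we have $|s|\le1+6\gamma\ell$, so
$$\ell\sum_{t<T}|s|^t\le\frac{e^{6\gamma\ell T}}{6\gamma}.$$
Jensen's formula on that circle gives
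$$F(e^{i\theta})\le\log\frac M{6\gamma}+6\gamma\ell T-\frac{n'}d\log3.$$
Also $\varphi(\theta)\ge\log(8M/\gamma^2)\ge\log(M/(6\gamma))$, and $\log3>1$. Hence $\varphi-F\ge n'/d-6\gamma\ell T$ for $0<|\theta|\le\gamma$.

*Step 4: conclusion.* Substituting into (9), we obtain
$$\frac{(n-n')\gamma}{2d}+\frac\gamma\pi\Big(\frac{n'}d-6\gamma\ell T\Big)\le H,$$
and therefore
$$\frac nd\le\frac{\pi H}\gamma+6\gamma\ell T.$$
Take $\gamma=\min\{1,\sqrt{\pi H/(6\ell T)}\}$. If $\gamma=1$, the right side is at most $2\pi H$. Otherwise it equals $2\sqrt{6\pi H\ell T}$, which is less than $9\sqrt{H\ell T}$. ∎
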